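\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exact Lower Bounds for Primal-Adjoint Solvers\\ and Optimal Rates for Training SVMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saha, Zhang and Vishwanathan train support vector machines in $O(1/\sqrt{\ve})$ iterations by applying Nesterov's excessive gap technique to an objective of the form $f(w)+g^\star(Aw)$. We determine exactly how far their rate can be improved. Suppose that $f$ is $\lambda$-strongly convex and that the dual variables have norm at most $r$. For every $t$, the smallest error that can be guaranteed in all dimensions with $t$ products with $A$ and $t$ products with $A^\top$ is
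\[
\frac{\|A\|^2r^2}{2\lambda}\,\tan^2\frac{\pi}{4(t+1)} .
\]
We first prove the lower bound, for deterministic and for randomized solvers, and construct binary training sets on which the hinge loss is essentially as hard as the general problem. We then give an algorithm that attains the bound. For SVMs it needs about $16/\pi$ times fewer iterations than the earlier guarantee. At high accuracy no deterministic solver can save more than one further iteration in the worst case.
\end{abstract}

\section{Introduction}

A binary Support Vector Machine (SVM) is fitted to examples $x_1,\dots,x_n\in\RR^d$ with labels $y_i\in\{\pm1\}$ by minimizing the regularized risk
\begin{equation}\label{eq:svm}
J(w)=\frac\lambda2\|w\|^2+\min_{b_0\in\RR}\frac1n\sum_{i=1}^n\bigl[1-y_i(\inner{x_i}{w}+b_0)\bigr]_+ .
\end{equation}
In the variant without bias, $b_0$ is fixed at zero. Write $X=[x_1,\dots,x_n]$. Batch solvers such as SVM-Perf \cite{Joachims} and BMRM \cite{Teo} use the data only through products with $X$ and $X^\top$, one of each per iteration, and they reach accuracy $\ve$ in $O(1/\ve)$ iterations.

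Saha, Zhang and Vishwanathan \cite{SZV,ZSV} showed that the same products can be put to better use. They view \eqref{eq:svm} as a case of
\begin{equation}\label{eq:primal}
J(w)=f(w)+g^\star(Aw),
\end{equation}
where $f$ is $\lambda$-strongly convex and the domain of $g$ lies in a ball of radius $r$. Their solver Pragam, an instance of the excessive gap technique \cite{Nesterov}, has error at most about $2Lr^2/t^2$ after $t$ iterations, where $L=\|A\|^2/\lambda$. For SVMs this is the data dependent bound $2\kappa/t^2$, with $\kappa=\|X\|^2/(\lambda n)$.

Later methods, such as the accelerated algorithm of Chambolle and Pock \cite{CP}, have rates of the same order. Ouyang and Xu \cite[Theorem 2]{OX} proved that this order is optimal, by exhibiting a problem on Euclidean balls whose duality gap stays above $5Lr^2/(512(4t+9)^2)$. This is more than $3000$ times smaller than the guarantee of Pragam, and the hard problem is not an SVM. It therefore leaves room for a much faster solver.

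In this paper we close the gap. The optimal worst case error for \eqref{eq:primal} is exactly
\begin{equation}\label{eq:value}
\frac{Lr^2}{2}\tan^2\frac{\pi}{4(t+1)}\;\sim\;\frac{\pi^2}{32}\,\frac{Lr^2}{t^2}.
\end{equation}
Asymptotically this raises the lower bound of \cite{OX} by a factor of about $500$, and it applies to the primal error as well as to the duality gap. It shows that the guarantee of Pragam can be improved by the factor $64/\pi^2$ and by no more. For SVMs with $\kappa\ge4$, with or without bias, the optimal deterministic error after $t\ge4$ iterations lies between $(1-26\ve_t)\ve_t$ and $\ve_t$, where
\begin{equation}\label{eq:svmvalue}
\ve_t=\frac\kappa8\tan^2\frac{\pi}{4t}.
\end{equation}
Both upper bounds come from one new algorithm. On SVMs its iterations cost $O(nd)$ and use the same projection as Pragam.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The coordinate vectors are $e_j$, the all-ones vector is $\one$, and $[t]=\{1,\dots,t\}$. Convex functions are closed and proper and may take the value $+\infty$, so they can encode constraints. A function $f$ is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex. The Fenchel dual of $g$ is $g^\star(z)=\sup_\alpha\{\inner z\alpha-g(\alpha)\}$.

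\begin{definition}
The class $\mathcal P(L,c,r)$ consists of the problems \eqref{eq:primal} in which $f$ is $\lambda$-strongly convex on $\RR^d$, $g$ is convex with domain $Q\subseteq\{\alpha\in\RR^n:\|\alpha-c\|\le r\}$, and $\|A\|^2\le\lambda L$.
\end{definition}

\begin{definition}
A $t$-iteration solver knows $f$, $g$, $\lambda$, $L$, $c$ and $r$, but not $A$. It may request $t$ products $Aw$ and $t$ products $A^\top\alpha$, at adaptively chosen vectors and in any order, and then outputs a point of $\RR^d$. Its memory and its other computations are unrestricted.
\end{definition}

The adjoint of \eqref{eq:primal} is $D(\alpha)=-g(\alpha)-f^\star(-A^\top\alpha)$. It satisfies $D(\alpha)\le J^*:=\min_wJ(w)$, so a lower bound on the error $J(w)-J^*$ is also a lower bound on the duality gap. For $\mu>0$ define the smoothed objective
\begin{equation}\label{eq:smooth}
J_\mu(w)=f(w)+\max_\alpha\Bigl\{\inner{Aw}\alpha-g(\alpha)-\frac\mu2\|\alpha-c\|^2\Bigr\},
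\end{equation}
and let $\alpha_\mu(w)$ be the maximizer. Since $J\le J_\mu+\mu r^2/2$, Nesterov's \emph{excessive gap condition} $J_\mu(w)\le D(\alpha)$ implies
\begin{equation}\label{eq:egap}
J(w)-D(\alpha)\le\mu r^2/2 .
\end{equation}

All our hard problems have the form
\begin{equation}\label{eq:hard}
J(w)=\frac\lambda2\|w\|^2+\max_{\alpha\in Q}\inner{\alpha}{b+Aw},
\end{equation}
that is, $g(\alpha)=-\inner b\alpha$ on a compact convex set $Q$. By linear programming duality \cite[Appendix C]{SZV}, the SVM \eqref{eq:svm} is the case
\begin{equation}\label{eq:svmdata}
b=\one,\qquad A=-\operatorname{diag}(y)X^\top,\qquad Q=\{\alpha\in[0,1/n]^n:\inner y\alpha=0\}.
\end{equation}
Without bias the equality constraint is dropped. In both cases an SVM with $\|X\|^2\le\kappa\lambda n$ belongs to $\mathcal P(L,c,r)$ for
\begin{equation}\label{eq:svmparam}
L=n\kappa,\qquad c=\frac{\one}{2n},\qquad r^2=\frac1{4n}.
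\end{equation}

\section{Lower Bounds}

The guarantee that we want to test is the following.

\begin{theorem}[{\cite{Nesterov}, \cite[Section 4.1]{SZV}}]\label{th:pragam}
On a problem \eqref{eq:hard} in $\mathcal P(L,0,r)$, the $k$-th iterates of Pragam satisfy
\[
J(w_k)-D(\alpha_k)\le\frac{2Lr^2}{(k+1)(k+2)}.
\]
\end{theorem}

Throughout this section the proofs take $\lambda=1$. The general case follows on replacing $A$ by $\sqrt\lambda A$ and $w$ by $w/\sqrt\lambda$.

Our constructions use the following $m\times m$ tridiagonal matrix, where $m\ge2$ and $\theta=\pi/(4m)$:
\begin{equation}\label{eq:K}
K_m=I-\frac{P}{4\cos^2\theta},\qquad P=\sum_{j=1}^{m-1}(e_j+e_{j+1})(e_j+e_{j+1})^\top .
\end{equation}

\begin{lemma}\label{lem:K}
We have $0\prec K_m\preceq I$, and
\begin{gather*}
(K_m^{-1})_{11}=(K_m^{-1})_{mm}=2\cos^2\theta,\qquad (K_m^{-1})_{1m}=2\cos\theta\sin\theta,\\
\one^\top K_m\one=\frac1{\cos^2\theta}-m\tan^2\theta .
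\end{gather*}
\end{lemma}

\begin{proof}
Let $z_j=\sin((2j-1)\varphi)$ for $0\le j\le m+1$, and let $z=(z_1,\dots,z_m)$. Then $z_{j-1}+2z_j+z_{j+1}=4\cos^2\varphi\,z_j$. At the two ends, $z_0+z_1=0$ and $z_m+z_{m+1}=2\sin(2m\varphi)\cos\varphi$. Hence
\[
Pz=4\cos^2\varphi\;z-2\sin(2m\varphi)\cos\varphi\;e_m .
\]
Taking $\varphi=2i\theta$ for $i\in[m]$ gives $m$ distinct eigenvalues $4\cos^2(2i\theta)$ of $P$. They lie in $[0,4\cos^2\theta)$, so $0\prec K_m\preceq I$.

Taking $\varphi=\theta$ gives $K_m^{-1}e_m=2\cos\theta\,z$, with $z_1=\sin\theta$ and $z_m=\cos\theta$. This yields two of the entries. The third follows because $K_m$ is unchanged when the order of the coordinates is reversed. Finally, $\one^\top K_m\one=m-(m-1)/\cos^2\theta$.
\end{proof}

The next lemma turns a tridiagonal matrix into a problem that is hard for a given solver. Its first half is Nemirovsky's adversarial rotation argument \cite{Nem91,Nem92}, which is also used in \cite{OX}. We leave the choice of the vectors $v_j$ open, because the hinge loss will constrain it.

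\begin{lemma}\label{lem:hide}
Fix $Q$ and $b\ne0$ in \eqref{eq:hard}, with $\lambda=1$ and $d\ge2t+2$, and fix a deterministic $t$-iteration solver. Let $m=t+1$, let $K\in\RR^{m\times m}$ be positive definite and tridiagonal, and put $v_1=b/\|b\|$. Suppose we have a rule that, for $j\in[t]$, takes $v_1,\dots,v_j$ and any $j$ further vectors, and returns a unit vector $v_{j+1}$ orthogonal to all of them.

Then there are a matrix $V=[v_1,\dots,v_m]$ produced by the rule and a matrix $A$ with $AA^\top=VKV^\top$ on which the output $w$ of the solver satisfies
\begin{equation}\label{eq:gap}
2\bigl(J(w)-J^*\bigr)\ge2\|b\|z_1-\|b\|^2(K^{-1})_{11}-z^\top Kz+\frac{z_m^2}{(K^{-1})_{mm}}
\end{equation}
for every $z\in\RR^m$ with $Vz\in Q$.
\end{lemma}

\begin{proof}
Let $K=BB^\top$ be the Cholesky factorization, so that $B$ is lower bidiagonal. We will take
\[
A=-VBU^\top=-\sum_{i,l}B_{il}\,v_iq_l^\top ,
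\]
where the orthonormal columns of $U=[q_1,\dots,q_m]$ and of $V$ are chosen while the solver runs. We may assume that it makes exactly $t$ queries to $A^\top$.

When the $j$-th query $\alpha$ to $A^\top$ arrives, choose a unit vector $q_j$ orthogonal to $q_1,\dots,q_{j-1}$ and to all earlier queries to $A$. Choose $v_{j+1}$ by applying the rule to the first $j$ queries to $A^\top$. Answer with
\[
-\sum_{i\le j}\sum_lB_{il}\inner{v_i}\alpha q_l ,
\]
which involves only $q_1,\dots,q_j$. A query $w'$ to $A$ that arrives after exactly $j$ queries to $A^\top$ is answered with
\[
-\sum_{l\le j}\sum_iB_{il}\inner{q_l}{w'}v_i ,
\]
which involves only $v_1,\dots,v_{j+1}$. At the end choose $q_m$ orthogonal to $q_1,\dots,q_t$, to all queries to $A$, and to the output $w$. These are at most $2t+1<d$ conditions. The terms omitted from each answer vanish by orthogonality, so every answer agrees with $A$.

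The point $w^\circ=\|b\|UB^{-1}e_1$ satisfies $b+Aw^\circ=0$. Therefore
\[
2J^*\le\|w^\circ\|^2=\|b\|^2(K^{-1})_{11}.
\]
For the output, use $\alpha=Vz$ in \eqref{eq:hard}. The last coordinate of $U^\top w$ is zero, so
\[
2J(w)\ge\|U^\top w\|^2+2\|b\|z_1-2\inner{B^\top z}{U^\top w}\ge2\|b\|z_1-\|B^\top z\|^2+(B^\top z)_m^2 .
\]
Since $B$ is lower triangular, $(B^\top z)_m=B_{mm}z_m$ and $(K^{-1})_{mm}=\|B^{-1}e_m\|^2=B_{mm}^{-2}$. Subtracting the two bounds gives \eqref{eq:gap}.
\end{proof}

\begin{theorem}\label{th:lower}
Let $t\ge1$, $n\ge2t+1$ and $d\ge2t+2$. For every deterministic $t$-iteration solver there is a problem in $\mathcal P(L,0,r)$, of the form $J(w)=\frac\lambda2\|w\|^2+r\|b+Aw\|$, on which its output satisfies
\[
J(w)-J^*\ge\frac{Lr^2}2\tan^2\frac\pi{4(t+1)} .
\]
\end{theorem}

\begin{proof}
Let $Q$ be the ball of radius $r$, $m=t+1$ and $\theta=\pi/(4m)$. Take
\[
K=LK_m,\qquad z=\frac r{\sqrt m}\one,\qquad b=\frac{z_1}{(K^{-1})_{11}}\,e_1 .
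\]
A rule as in Lemma \ref{lem:hide} exists because $n>2t$. We have $Vz\in Q$ and $\|A\|^2=\|K\|\le L$. By Lemma \ref{lem:K}, the right side of \eqref{eq:gap} equals
\begin{align*}
\frac{z_1^2}{(K^{-1})_{11}}+\frac{z_m^2}{(K^{-1})_{mm}}-z^\top Kz
&=\frac{Lr^2}m\Bigl(\frac2{2\cos^2\theta}-\frac1{\cos^2\theta}+m\tan^2\theta\Bigr)\\
&=Lr^2\tan^2\theta .\qedhere
\end{align*}
\end{proof}

In high dimension, randomization does not help. The following theorem is proved in Appendix \ref{app:random}.

\begin{theorem}\label{th:random}
Let $t\ge1$, $N>(t+1)(2t+1)+1$ and $n=d=(t+1)N$. For every randomized $t$-iteration solver there is a problem of the form in Theorem \ref{th:lower} on which
\[
\mathbb E\,J(w)-J^*\ge\frac{Lr^2}2\tan^2\frac\pi{4(t+1)}-\frac{(t+1)Lr^2}{N}.
\]
\end{theorem}

We now turn to SVMs, where two obstacles arise. First, the set $Q$ is not invariant under rotations, so the vectors $v_j$ must be hidden from the solver while $Vz$ stays in a box. The vector $z$ above is constant, which lets us use nearly flat vectors with disjoint supports. Second, the margin is fixed at one, so we cannot choose the length of $b$. We add one row and column to the matrix to absorb most of the margin.

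\begin{theorem}\label{th:svm}
Let $\kappa\ge4$, $t\ge4$ and $d\ge2t+2$. Let $n$ be even, and fix labels with $\sum_iy_i=0$. For every deterministic $t$-iteration solver for the SVM, with or without bias, there is a training set with $\|X\|^2\le\kappa\lambda n$ on which
\begin{equation}\label{eq:svmlower}
J(w)-J^*\ge\Bigl(1-\frac{3\kappa}{2t^2}-\frac{2t^2}n\Bigr)\frac\kappa8\tan^2\frac\pi{4t}.
\end{equation}
If $n\ge t^4$, the training set also satisfies $\|x_i\|^2\le(t+2)\kappa\lambda$ for all $i$.
\end{theorem}

\begin{proof}
Assume that the first factor in \eqref{eq:svmlower} is positive, since otherwise $X=0$ will do. Put $\theta=\pi/(4t)$ and define positive numbers $h$, $\kappa'$ and $\Gamma$ by
\[
h^2=\frac{1-2t^2/n}{4t},\qquad\kappa'=\frac\kappa{1+5/t^2},\qquad\Gamma=\frac{2\cos^2\theta}{\kappa'} .
\]
Since $t\ge4$, we have $\cos^4\theta\ge7/8$.

\emph{The rule.} Here $b=\one$ and $v_1=\one/\sqrt n$. Fix $t$ disjoint blocks of $\ell=\lfloor n/t\rfloor$ examples. Given $j\le t$ vectors, consider the polytope of all $\sigma\in[-1,1]^n$ that are supported on block $j$ and orthogonal to $\one$, to $y$ and to the given vectors. It contains $0$, so it has a vertex $\sigma$. There are at most $t+2$ equations on the $\ell$ free coordinates. Hence, as in the rounding argument of Beck and Fiala \cite{BF}, at least $\ell-t-2$ coordinates of $\sigma$ equal $\pm1$. Thus
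\[
\|\sigma\|^2\ge n/t-t-3\ge n/t-2t=4nh^2 .
\]
The rule returns $v_{j+1}=\sigma/\|\sigma\|$. It is orthogonal to $v_2,\dots,v_j$ because the supports are disjoint, and its entries are at most $1/(2h\sqrt n)$ in absolute value.

Let $\tilde z=(\frac12,h,\dots,h)\in\RR^{t+1}$ and $z=\tilde z/\sqrt n$. Then
\[
Vz=\frac{\one}{2n}+\frac h{\sqrt n}\sum_{j=1}^tv_{j+1}
\]
has all its entries in $[0,1/n]$ and is orthogonal to $y$. So $Vz\in Q$, with or without bias.

\emph{The matrix.} Let $M=\kappa'K_t$ and $\xi=2h/\Gamma$, and take $K=n\tilde K$, where
\begin{equation}\label{eq:Ktilde}
\tilde K=\begin{pmatrix}2+\xi^2\Gamma&-\xi e_1^\top\\-\xi e_1&M\end{pmatrix}.
\end{equation}
By Lemma \ref{lem:K},
\[
(M^{-1})_{11}=(M^{-1})_{tt}=\Gamma,\quad(M^{-1})_{1t}=\Gamma\tan\theta,\quad\one^\top M\one=\frac2\Gamma-\kappa't\tan^2\theta .
\]
The Schur complement of $M$ in $\tilde K$ equals $2$. So $\tilde K$ is positive definite, and block inversion gives
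\[
(\tilde K^{-1})_{11}=\tfrac12,\qquad(\tilde K^{-1})_{t+1,t+1}=\Gamma+\tfrac12(\xi\Gamma\tan\theta)^2=\Gamma+2h^2\tan^2\theta .
\]
Appendix \ref{app:norm} shows that $\tilde K\preceq\kappa I$. The matrix $A$ of Lemma \ref{lem:hide} therefore defines, through \eqref{eq:svmdata}, a training set with $\|X\|^2\le n\kappa$.

\emph{The error.} We compute
\[
\tilde z^\top\tilde K\tilde z=\frac{2+\xi^2\Gamma}4-\xi h+h^2\,\one^\top M\one=\frac12+\frac{h^2}\Gamma-\kappa'th^2\tan^2\theta .
\]
The factors of $n$ cancel in \eqref{eq:gap}, which becomes
\begin{align*}
2\bigl(J(w)-J^*\bigr)&\ge1-\frac12-\tilde z^\top\tilde K\tilde z+\frac{h^2}{\Gamma+2h^2\tan^2\theta}\\
&\ge\kappa'th^2\tan^2\theta-\frac{2h^4\tan^2\theta}{\Gamma^2}
=\kappa'th^2\tan^2\theta\Bigl(1-\frac{\kappa'h^2}{2t\cos^4\theta}\Bigr).
\end{align*}
Now use $\kappa(1-5/t^2)\le\kappa'\le\kappa$, $h^2\le1/(4t)$ and $\cos^4\theta\ge7/8$ to obtain
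\[
J(w)-J^*\ge\Bigl(1-\frac5{t^2}\Bigr)\Bigl(1-\frac{2t^2}n\Bigr)\Bigl(1-\frac\kappa{7t^2}\Bigr)\frac\kappa8\tan^2\theta .
\]
The three factors lie in $[0,1]$, and $5+\kappa/7\le3\kappa/2$. This proves \eqref{eq:svmlower}.

Finally, each row of $V$ has squared norm at most $1/n+1/(4nh^2)$. So $\|x_i\|^2=(VKV^\top)_{ii}\le\kappa(1+1/(4h^2))$. If $n\ge t^4$, then $1/(4h^2)\le t/(1-2/t^2)\le t+1$.
\end{proof}

For $n\ge t^4$ the first factor in \eqref{eq:svmlower} is at least $1-2\kappa/t^2$. Since $\ve_t\ge\pi^2\kappa/(128t^2)$, it is also at least $1-26\ve_t$, as stated in the introduction.

\section{A new algorithm with optimal convergence rates}

We now show that the lower bound is attained on the whole class, for arbitrary $f$ and $g$. Fix the number of rounds $t\ge1$, and set
\begin{gather*}
\theta=\frac\pi{4t},\qquad\tau=\tan\theta,\qquad s_k=\sin2k\theta,\qquad\rho_k=\frac{\sin(2k+1)\theta}{\sin\theta},\\
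\nu_k=\cos2k\theta-\cos(2k+2)\theta=2\rho_k\sin^2\theta=\tau(s_k+s_{k+1}).
\end{gather*}
For $0\le k<t$ we have $\rho_k\ge1$ and $\nu_k>0$. Also $s_0=0$, $s_t=1$, and
\begin{equation}\label{eq:weights}
\sum_{k=0}^{t-1}\nu_k=\tau+2\tau\sum_{k=1}^{t-1}s_k=1 .
\end{equation}

Algorithm \ref{alg} alternates proximal steps on $g$ and on $f$, as in \cite{CP}. Two features are responsible for the exact rate. The adjoint step is followed by a reflection, as in Peaceman--Rachford splitting \cite{LM}. The primal pair $(w_k,u_k)$ follows the implicit midpoint rule for a forced harmonic oscillator, which makes a quarter turn in $t$ rounds.

\begin{algorithm}[h]
\caption{An optimal primal-adjoint solver.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A problem in $\mathcal P(L,c,r)$ and the number of rounds $t$.
\ENSURE A pair $w_t,\bar\alpha$ that satisfies the excessive gap condition for $\mu=L\tau^2$.
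\STATE $w_0\leftarrow0$, \ $u_0\leftarrow0$, \ $\beta_0\leftarrow c$.
\FOR{$k=0,\dots,t-1$}
\IF{$k\ge1$}
\STATE $\alpha_k\leftarrow\argmin_\alpha\bigl\{s_kg(\alpha)-\inner{Au_k}\alpha+\frac{L\tau}2\|\alpha-\beta_{k-1}\|^2\bigr\}$.
\STATE $\beta_k\leftarrow2\alpha_k-\beta_{k-1}$.
\ENDIF
\STATE $p_k\leftarrow\argmin_p\bigl\{f(p)+\inner{A^\top\beta_k+\lambda(w_k-u_k/\tau)}p+\frac{\lambda(\rho_k-1)}2\|p\|^2\bigr\}$.
\STATE $w_{k+1}\leftarrow w_k+\nu_kp_k$, \ $u_{k+1}\leftarrow\nu_kp_k/\tau-u_k$.
\ENDFOR
\STATE $\bar\alpha\leftarrow\tau\,\alpha_\mu(w_t)+2\tau\sum_{k=1}^{t-1}s_k\alpha_k$.
\end{algorithmic}
\end{algorithm}

Computing $w_t$ takes $t$ products with $A^\top$ and $t-1$ with $A$. The certificate $\bar\alpha$ takes one more product with $A$. Only a constant number of vectors is stored.

\subsection{Convergence Rates}

\begin{theorem}\label{th:upper}
On every problem in $\mathcal P(L,c,r)$, Algorithm \ref{alg} achieves $J_\mu(w_t)\le D(\bar\alpha)$ with $\mu=L\tan^2\frac\pi{4t}$. In particular,
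\[
J(w_t)-D(\bar\alpha)\le\frac{Lr^2}2\tan^2\frac\pi{4t}.
\]
\end{theorem}

\begin{proof}
Multiply the primal variables by $\sqrt\lambda$ and the adjoint variables by $\sqrt L$, and divide $A$ by $\sqrt{\lambda L}$. The algorithm commutes with this change of variables, so we may assume $\lambda=L=1$ and $\|A\|\le1$. Fix $w$ in the domain of $f$, and let $\alpha=\alpha_\mu(w_t)$.

\emph{Two identities.} Let $a_k=u_k/\tau-w_k-\rho_kp_k$. Since $\tau(2\rho_k-\nu_k)=\nu_k/\tau$, the updates in line 8 imply
\begin{align}
w_{k+1}-w_k&=\tau(u_k+u_{k+1})=\nu_kp_k,\label{eq:osc1}\\
u_{k+1}-u_k&=-\tau(w_k+w_{k+1}+2a_k).\label{eq:osc2}
\end{align}
Take the inner product of \eqref{eq:osc1} with $w_k+w_{k+1}$ and of \eqref{eq:osc2} with $u_k+u_{k+1}$. Adding them shows that $\|w_k\|^2+\|u_k\|^2$ changes by $-2\nu_k\inner{a_k}{p_k}$ in round $k$.

Next let $S_k=\cos(2k\theta)w_k-\sin(2k\theta)u_k$ and $\varphi=(2k+1)\theta$. By the addition formulas,
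\begin{align*}
S_{k+1}-S_k={}&\cos\varphi\,\bigl[\cos\theta\,(w_{k+1}-w_k)-\sin\theta\,(u_k+u_{k+1})\bigr]\\
&-\sin\varphi\,\bigl[\sin\theta\,(w_k+w_{k+1})+\cos\theta\,(u_{k+1}-u_k)\bigr].
\end{align*}
The first bracket is zero by \eqref{eq:osc1}, and the second is $-2\sin\theta\,a_k$ by \eqref{eq:osc2}. So $S_{k+1}-S_k=\nu_ka_k$. As $S_0=0$ and $S_t=-u_t$, summing over $k$ gives
\begin{equation}\label{eq:ident}
\sum_{k=0}^{t-1}\nu_k\inner{a_k}{p_k}=-\frac{\|w_t\|^2+\|u_t\|^2}2,\qquad\sum_{k=0}^{t-1}\nu_ka_k=-u_t .
\end{equation}

\emph{The primal steps.} The function $\psi=f-\frac12\|\cdot\|^2$ is convex, and the optimality condition for $p_k$ is $a_k-A^\top\beta_k\in\partial\psi(p_k)$. Since $w_t=\sum_k\nu_kp_k$ is a convex combination,
\[
\psi(w_t)-\psi(w)\le\sum_{k=0}^{t-1}\nu_k\inner{a_k-A^\top\beta_k}{p_k-w}.
\]
Substituting \eqref{eq:ident} turns this into
\[
f(w_t)-f(w)\le-\frac12\|u_t-w\|^2-\sum_{k=0}^{t-1}\nu_k\inner{\beta_k}{A(p_k-w)} .
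\]
Put $\eta_k=A(u_k-s_kw)$. Then $\eta_0=0$, $\|\eta_t\|\le\|u_t-w\|$ and $\nu_kA(p_k-w)=\tau(\eta_k+\eta_{k+1})$. Collecting the terms in each $\eta_k$ and using $\beta_{k-1}+\beta_k=2\alpha_k$, we get
\begin{align}
f(w_t)-f(w)&\le-\frac12\|\eta_t\|^2-\tau\inner{\beta_{t-1}}{\eta_t}-2\tau\sum_{k=1}^{t-1}\inner{\alpha_k}{\eta_k}\notag\\
&\le\frac{\tau^2}2\|\beta_{t-1}-\alpha\|^2-\tau\inner\alpha{\eta_t}-2\tau\sum_{k=1}^{t-1}\inner{\alpha_k}{\eta_k}.\label{eq:pbound}
\end{align}
The last step adds $\frac12\|\eta_t+\tau(\beta_{t-1}-\alpha)\|^2$.

\emph{The adjoint steps.} The optimality condition for $\alpha_k$ is $Au_k-\frac\tau2(\beta_k-\beta_{k-1})\in s_k\partial g(\alpha_k)$. Because $\alpha_k$ is the midpoint of $\beta_{k-1}$ and $\beta_k$, it gives
\[
2\tau s_k\bigl(g(\alpha_k)-g(\alpha)\bigr)\le2\tau\inner{Au_k}{\alpha_k-\alpha}+\frac{\tau^2}2\bigl(\|\beta_{k-1}-\alpha\|^2-\|\beta_k-\alpha\|^2\bigr).
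\]
By \eqref{eq:weights}, $\bar\alpha$ is a convex combination of $\alpha$ and the $\alpha_k$. Summing over $k$ and using the convexity of $g$,
\begin{equation}\label{eq:dbound}
g(\bar\alpha)-g(\alpha)\le2\tau\sum_{k=1}^{t-1}\inner{Au_k}{\alpha_k-\alpha}+\frac{\tau^2}2\bigl(\|c-\alpha\|^2-\|\beta_{t-1}-\alpha\|^2\bigr).
\end{equation}

\emph{Conclusion.} Add \eqref{eq:pbound} and \eqref{eq:dbound}. The terms $\inner{Au_k}{\alpha_k}$ and $\|\beta_{t-1}-\alpha\|^2$ cancel. By \eqref{eq:osc1} we have $w_t=\tau u_t+2\tau\sum_{k=1}^{t-1}u_k$, so what remains is
\[
f(w_t)+\inner{Aw_t}\alpha-g(\alpha)-\frac{\tau^2}2\|\alpha-c\|^2\le f(w)+\inner{Aw}{\bar\alpha}-g(\bar\alpha).
\]
The left side is $J_\mu(w_t)$, and the infimum of the right side over $w$ is $D(\bar\alpha)$. The second claim follows from \eqref{eq:egap}.
\end{proof}

\begin{corollary}
For every $t\ge1$, the smallest error that a $t$-iteration solver can guarantee on $\mathcal P(L,0,r)$ in all dimensions is \eqref{eq:value}. The same holds for the expected error of randomized solvers.
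\end{corollary}

\begin{proof}
When $c=0$, the product $A^\top\beta_0$ is zero and need not be requested. So the primal output of $t+1$ rounds of Algorithm \ref{alg} takes $t$ products of each kind, and Theorem \ref{th:upper} gives the upper bound. Theorem \ref{th:lower}, and Theorem \ref{th:random} with $N\to\infty$, give the lower bounds.
\end{proof}

\subsection{Training SVMs}

For the SVM \eqref{eq:svmdata}, the two minimizations in Algorithm \ref{alg} are
\[
\alpha_k=\Pi_Q\Bigl(\beta_{k-1}+\frac{s_k\one+Au_k}{L\tau}\Bigr),\qquad
p_k=\frac1{\rho_k}\Bigl(\frac{u_k}\tau-w_k-\frac{A^\top\beta_k}\lambda\Bigr),
\]
where $\Pi_Q$ is the Euclidean projection. It can be computed in $O(n)$ time \cite[Appendix B]{SZV}, so each round costs $O(nd)$.

\begin{corollary}
Let $\kappa\ge4$, $\ve>0$, and
\[
t_\ve=\left\lceil\frac{\pi}{4\arctan\sqrt{8\ve/\kappa}}\right\rceil .
\]
On every SVM with $\|X\|^2\le\kappa\lambda n$, with or without bias, Algorithm \ref{alg} reaches a duality gap of at most $\ve$ in $t_\ve$ iterations. If $t_\ve\ge\kappa+4$, no deterministic solver reaches error $\ve$ on all such problems in $t_\ve-2$ iterations.
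\end{corollary}

\begin{proof}
By \eqref{eq:svmparam} and Theorem \ref{th:upper}, the gap after $t$ iterations is at most the number $\ve_t$ in \eqref{eq:svmvalue}. The least $t$ with $\ve_t\le\ve$ is $t_\ve$.

For the second claim let $t=t_\ve-2\ge\kappa+2$, and take an even $n\ge t^4$. The first factor in \eqref{eq:svmlower} is at least
\[
1-\frac{2\kappa}{t^2}\ge\frac{t^2-2t+4}{t^2}\ge\frac{t^2}{(t+1)^2}.
\]
By convexity, $\frac t{t+1}\tan\frac\pi{4t}\ge\tan\frac\pi{4(t+1)}$. So Theorem \ref{th:svm} gives an error of at least $\ve_{t+1}$, which exceeds $\ve$ because $t+1<t_\ve$.
\end{proof}

As $\ve\to0$ we have $t_\ve\sim\frac\pi{16}\sqrt{2\kappa/\ve}$. Theorem \ref{th:pragam}, applied with $r^2=1/n$ as in \cite{SZV}, asks for about $\sqrt{2\kappa/\ve}$ iterations. Of the ratio $16/\pi$, a factor $2$ comes simply from centering the prox-function in the box. The remaining factor $8/\pi$ comes from the algorithm.

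\section{Discussion and Conclusions}

We have found the exact worst case rate for the problem class behind Pragam. For SVMs the deterministic rate is determined up to a factor $1-O(\ve)$. Nothing more can be gained by storing past products, by solving larger subproblems, or by using the particular form of the hinge loss.

Exact rates are known for several other classes. Nemirovsky \cite{Nem92} treated linear operator equations. For smooth convex minimization the optimal method is due to Kim and Fessler \cite{KF} and the matching bound to Drori \cite{Drori}. Jang, Das Gupta and Ryu \cite{JDR} did the same for the sum of a smooth and a proximable function. Their result, applied to the adjoint, bounds the adjoint error and not the error in $J$. In smooth minimization, general convex functions are asymptotically eight times harder than quadratics. No such loss occurs here: arbitrary $f$ and $g$ are no harder than the regularized linear system of Theorem \ref{th:lower}.

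The scope of the lower bounds should be kept in mind. They are stated in terms of $\|X\|$, the data dependent constant of \cite{SZV}. Theorem \ref{th:svm} also covers examples in a ball of radius $R$ as long as $t+2\le R^2/(\kappa\lambda)$. For larger $t$ the radius may help, as it does for the related hard margin problem, where bounded row norms allow a better exponent \cite{KOS}. Our model also charges the same for every product, so it does not measure the running time of solvers that read one example at a time.

Our results concern worst case guarantees, and we have not run experiments. Algorithm \ref{alg} needs the number of rounds, or equivalently the target accuracy, in advance. We do not know whether its constant can be attained for all $t$ by a single run, or whether Theorem \ref{th:svm} holds with the same constant for randomized solvers.

\appendix
\section*{Appendix}

\section{Randomized solvers}\label{app:random}

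We prove Theorem \ref{th:random} by hiding the hard problem among many randomly rotated copies of itself. The principle that adaptive queries to a rotation invariant matrix are no better than block Krylov queries is due to Chewi et al.\ \cite{Chewi}. We give a direct argument for our case.

Let $m=t+1$, and let $\theta$, $K=BB^\top$, $z$ and $\|b\|$ be as in the proof of Theorem \ref{th:lower}. Identify $\RR^n$ with $\RR^m\otimes\RR^N$, fix a unit vector $o\in\RR^N$, and take $b=\|b\|\,e_1\otimes o$. Let
\[
A=-V\bar BU^\top,\qquad\bar B=B\otimes I_N .
\]
Here $U$ is a uniformly random orthogonal matrix, and $V$ is independent of $U$ and uniform among the orthogonal matrices that fix $b$. Then $\|A\|^2\le L$. It suffices to bound the error averaged over $A$, so we may fix the random choices of the solver.

We maintain two subspaces, initially $E=\operatorname{span}(b)$ and $F=\{0\}$, and reveal the restrictions $V|_E$ and $U|_F$. A query $\alpha$ to $A^\top$ is handled in two stages.
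\begin{enumerate}
\item Reveal $V^\top\alpha$ and add it to $E$. If $\alpha$ already lies in $VE$, do this instead for some unit vector orthogonal to $VE$.
\item Replace $F$ by $F+\bar B^\top E$, and reveal $U$ on this subspace.
\end{enumerate}
The revealed data determine $A^\top\alpha$. A query to $A$ is handled symmetrically, with $(U,F)$ and $(V,E)$ exchanged and $\bar B$ in place of $\bar B^\top$. The output $w$ is put through the first stage of a query to $A$, so that $U^\top w\in F$ at the end.

Each stage reveals the values of one of $U$, $U^\top$, $V$, $V^\top$ at vectors determined by the past. So, given the past, $U$ and $V$ remain independent and uniform among the orthogonal matrices with the revealed restrictions. In particular, the new direction in a first stage is uniform in the orthogonal complement of the current subspace. We may therefore generate the process from $2t+1$ independent standard Gaussian vectors in $\RR^n$, drawn in advance. Each first stage takes the next unused vector and projects it onto that complement.

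Each Gaussian vector consists of $m$ blocks in $\RR^N$. Let $W_0$ be the span of all these blocks. It is a uniformly random subspace of dimension $m(2t+1)$. The space $W=\RR^m\otimes W_0$ contains the Gaussian vectors and is invariant under $\bar B$ and $\bar B^\top$. Since $B$ is lower bidiagonal, induction shows that, as long as at most $j$ queries to $A^\top$ have been made,
\[
E\subseteq\operatorname{span}(e_1,\dots,e_{j+1})\otimes o+W,\qquad F\subseteq\operatorname{span}(e_1,\dots,e_j)\otimes o+W .
\]
These are proper subspaces by the assumption on $N$, so the process is well defined.

Let $o'$ be the projection of $o$ onto $W_0^\perp$. The final $F$, and hence $U^\top w$, is orthogonal to $e_m\otimes o'$. We now argue as in Lemma \ref{lem:hide}. The point $w^\circ=\|b\|U(B^{-1}e_1\otimes o)$ gives $2J^*\le\|b\|^2(K^{-1})_{11}$. The choice $\alpha=V(z\otimes o)$ gives
\begin{align*}
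2J(w)&\ge\|U^\top w\|^2+2\|b\|z_1-2\inner{B^\top z\otimes o}{U^\top w}\\
&\ge2\|b\|z_1-\|B^\top z\|^2+(B^\top z)_m^2\|o'\|^2 .
\end{align*}
So \eqref{eq:gap} holds with its last term multiplied by $\|o'\|^2$. That term equals $Lr^2/(2m\cos^2\theta)\le Lr^2/m$, and $\mathbb E\|o'\|^2=1-m(2t+1)/N$. Therefore
\[
2\,\mathbb E\bigl[J(w)-J^*\bigr]\ge Lr^2\tan^2\theta-\frac{(2t+1)Lr^2}N ,
\]
which proves the theorem.

\section{The norm of the SVM instance}\label{app:norm}

We show that the matrix \eqref{eq:Ktilde} satisfies $\tilde K\preceq\kappa I$. Let $\omega=2+\xi^2\Gamma$ be its corner entry. From $h^2\le1/(4t)$, $\cos^2\theta\ge\cos^4\theta\ge7/8$, $t\ge4$ and $\kappa\ge4$ we get
\[
\omega\le2+\frac{\kappa'}{2t\cos^2\theta}\le\frac\kappa2+\frac\kappa7\le\frac{2\kappa}3,\qquad
\xi^2\le\frac{\kappa'^2}{4t\cos^4\theta}\le\frac{\kappa'^2}{3t}.
\]
Hence $\xi^2/(\kappa-\omega)\le\kappa'/t$. By the Schur complement criterion it is enough to prove $M+\frac{\kappa'}te_1e_1^\top\preceq\kappa I$, that is,
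\[
K_t+\frac1te_1e_1^\top\preceq\Bigl(1+\frac5{t^2}\Bigr)I .
\]

Let $v\in\RR^t$ be a unit vector and $H=\sum_{j<t}(v_j+v_{j+1})^2$. By \eqref{eq:K}, $v^\top K_tv\le1-H/4$. Some coordinate satisfies $v_i^2\le1/t$, and the Cauchy--Schwarz inequality gives
\[
v_1^2-v_i^2=\sum_{j<i}(v_j+v_{j+1})(v_j-v_{j+1})\le2\sqrt H .
\]
It follows that
\[
v^\top K_tv+\frac{v_1^2}t\le1+\frac1{t^2}+\frac{2\sqrt H}t-\frac H4\le1+\frac5{t^2},
\]
as required.

\end{document}
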